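\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\str}{star}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\cm}{cm}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\price}{price}
\DeclareMathOperator{\load}{load}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\up}{up}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{Min-Sum Clustering (with Outliers) by Local Search}
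\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that min-sum $k$-clustering can be approximated within a small absolute constant if
an arbitrarily small fraction of the points may be left out. For every fixed $\eps>0$, given
$n$ points and integers $k$ and $n'\le n$, our deterministic polynomial time algorithm puts at
least $(1-\eps)n'$ points into $k$ clusters. Compared with the best $k$-clustering of $n'$
points, it loses a factor of at most $10+\eps$ in any metric space, and at most $105+\eps$
under squared Euclidean distance. The number of clusters and the dimension are unrestricted.
The previous guarantee, due to Banerjee, Ostrovsky, and Rabani, is $O(1/\eps^3)$. The
algorithm is a local search. Its analysis compares two clusterings through a random forest on
their clusters.
\end{abstract}

\section{Introduction}

In min-sum $k$-clustering we split a set of $n$ points into $k$ clusters, and we pay the
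distance between every two points that share a cluster. In the version with outliers only
$n'\le n$ points have to be clustered. We study the {\em $\ell_2^2$ case}, where the distance
is squared Euclidean distance, and the {\em metric case}, where it is an arbitrary metric. Both
$k$ and the dimension belong to the input. Banerjee, Ostrovsky, and Rabani~\cite{BOR21} showed
how to cluster $(1-\eps)n'$ points at $O(1/\eps^3)$ times the optimal cost for $n'$ points.
We cluster the same number of points, and reduce the factor to $105+\eps$ in the $\ell_2^2$
case and to $10+\eps$ in the metric case. For comparison, at $\eps=0.01$ the (unoptimized)
$\ell_2^2$ bound in the arXiv version of~\cite{BOR21} exceeds $10^8$. Like theirs, our result
is a pseudo-approximation. The dependence on $\eps$ moves from the cost to the running time,
which is $n^{\poly(1/\eps)}$.

The problem is well understood when there are few clusters. Guttmann-Beck and
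Hassin~\cite{GH98} gave a $2$-approximation in time $n^{O(k)}$. For fixed $k$ there are
approximation schemes in both cases~\cite{FKKR03}, and these were recently made fixed parameter
tractable~\cite{KLRSZ25,KLRSZ26}. Quasi-polynomial time schemes exist for metrics of bounded
treewidth or doubling dimension~\cite{NRS23}.

Much less is known for unrestricted instances. In the metric case, the best published factor
without any relaxation is $O(\log n)$~\cite{BFSS19}, following~\cite{BCR01}. The latter paper
also obtains a constant factor using $O(k)$ clusters. In the $\ell_2^2$ case, the only
non-trivial published guarantee that we know of is that of~\cite{BOR21}. Hardness of
approximation has been shown for the factors $1.415$ in the metric case~\cite{CKL21} and
$1.056$ in the $\ell_2^2$ case~\cite{KLRSZ25}. See~\cite{KLRSZ26,DK26} for recent accounts.

We use multi-swap local search in place of the primal-dual method of~\cite{BOR21}. For
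$k$-median and $k$-means, local search is analyzed by summing the effects of test swaps between
the current solution and an optimal one~\cite{AGKMMP04,KMNPSW04,GT08}; see~\cite{FKRS17} for
the extension to outliers. We follow this outline. In particular, as in~\cite{AGKMMP04}, a
point whose cluster is closed follows a nearby point to another cluster. Two obstacles are
special to the min-sum objective. The detour of a point is multiplied by the size of the
cluster that it joins, which may be huge. Also, points that join the same cluster pay for each
other, and this can cancel the gain from the swap.

We overcome both obstacles with one construction. Sort the current and the optimal clusters
together by size, after scaling the optimal sizes by a constant. Each cluster picks a random
{\em pivot} among the points that it shares with earlier clusters, and points to the other
cluster containing the pivot. (Random pivots are familiar from correlation
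clustering~\cite{ACN08}, where their role is different.) Every tree of the resulting forest is
a test swap. A point that is left without a cluster follows a pivot, so it always moves towards
smaller clusters. Moreover, in a surviving current cluster, a point that may be pulled out by a
later optimal cluster is replaced in expectation by the newcomers that it attracts as a pivot.
This martingale property is what controls the quadratic cost.

To turn the test swaps into an algorithm, we use the allowance of $\eps n'$ outliers to bound
the distances and the cluster sizes, and to cut the forest into trees of constant size. The
constraints on the numbers of clusters and of clustered points are replaced by quadratic
penalties. Their derivatives serve as Lagrange multipliers, so there is no bipoint solution to
round. A good swap is found by the exhaustive sampling method of Arora, Karger, and
Karpinski~\cite{AKK99}. Surplus clusters are removed at the end by discarding the smallest
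ones, as in~\cite{BOR21}.

Section~\ref{sec:def} fixes notation and proves a few inequalities. Section~\ref{sec:alg}
presents the algorithm and states our main results, Theorems~\ref{thm:euclid}
and~\ref{thm:metric}. Section~\ref{sec:proofs} contains the analysis. The two cases are treated
together, except for Lemma~\ref{lm:err}, which is needed only for $\ell_2^2$.

\section{Definitions and Preliminary Claims}\label{sec:def}

Let $X$ be a set of $n$ points with a distance $d$ that is either a metric or squared Euclidean.
For $Y,Z\subset X$ put
$$
d(Y,Z)=\sum_{y\in Y}\sum_{z\in Z}d(y,z),\qquad
\cost(Y)=\tfrac12 d(Y,Y),\qquad
\str(Y)=\min_{c\in Y}\ |Y|\cdot d(c,Y).
$$
A {\em clustering} $\cA$ is a family of disjoint non-empty subsets of $X$. It has $|\cA|$
clusters, it covers $m(\cA)=\sum_{a\in\cA}|a|$ points, and
$\cost(\cA)=\sum_{a\in\cA}\cost(a)$. Let $\opt=\opt(X,n',k)$ be the least cost of a clustering
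with at most $k$ clusters that covers $n'$ points. We use the constants
$$
(K,\beta,\rho)=\begin{cases}(4,\ 1,\ 10)&\text{in the metric case,}\\
(7,\ \frac12,\ 105)&\text{in the $\ell_2^2$ case.}\end{cases}
$$
In the $\ell_2^2$ case, $\cm(Y)$ is the mean of $Y$ and
$\var(Y)=\frac1{|Y|}\sum_{y\in Y}\|y-\cm(Y)\|^2$. Recall that
\begin{equation}\label{eq:var}
\frac1{|Y|}\sum_{y\in Y}\|z-y\|^2=\|z-\cm(Y)\|^2+\var(Y),\qquad \cost(Y)=|Y|^2\var(Y).
\end{equation}
The next facts are standard (see, e.g.,~\cite{GH98} for the second).

\begin{proposition}\label{pr:basic}
In both cases:
\begin{enumerate}
\item For weights $z_x\ge0$ and $c\in X$, we have
$\frac12\sum_{x,y}z_xz_yd(x,y)\le\left(\sum_xz_x\right)\sum_xz_xd(x,c)$.
\item $\cost(Y)\le\str(Y)\le2\cost(Y)$.
\item $|Z|\cost(Y)\le|Y|\,d(Y,Z)$. Hence $\cost(Y)/|Y|$ cannot decrease when points are
added to $Y$.
\end{enumerate}
\end{proposition}

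\begin{proof}
For a metric, the first claim follows from the triangle inequality. For $\ell_2^2$, the right
side minus the left side equals $\|\sum_xz_x(x-c)\|^2$. In particular,
$\cost(Y)\le|Y|\,d(c,Y)$ for every $c$. The average of $|Y|\,d(c,Y)$ over $c\in Y$ is
$2\cost(Y)$, which gives the second claim. Summing over $c\in Z$ gives the third inequality.
For $Z$ disjoint from $Y$ it implies $\cost(Y\cup Z)\ge(1+|Z|/|Y|)\cost(Y)$.
\end{proof}

\begin{lemma}\label{lm:star}
Let $Y$ be the disjoint union of $R$ and $U$, let $D\subset R$, and let $M=|Y|\cost(D)/|D|$
(or $M=0$ if $D=\emptyset$). For every $\theta\ge2$,
$$
\str(Y)+\theta M\le(\theta+2)\cost(R)+(\theta+1)\,d(R,U)+4\cost(U).
$$
\end{lemma}

\begin{proof}
If $R$ or $U$ is empty, this follows from Proposition~\ref{pr:basic}. Otherwise let
$\delta=|R|/|Y|$. Draw a center uniformly from $R$ with probability $\delta^2$, and uniformly
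from $U$ with the remaining probability. This shows that
$$
\str(Y)\le\delta\bigl(2\cost(R)+d(R,U)\bigr)+(1+\delta)\bigl(d(R,U)+2\cost(U)\bigr).
$$
By Proposition~\ref{pr:basic}, $M\le\cost(R)/\delta$ and
$\frac{1-\delta}{\delta}\cost(R)\le d(R,U)$. It remains to write the resulting coefficient of
$\cost(R)$ as $2\delta+\frac\theta\delta=(\theta+2)+(\theta-2\delta)\frac{1-\delta}{\delta}$.
\end{proof}

The last claim lets us bound the distances from both sides. Its $\ell_2^2$ part goes back to
Schoenberg~\cite{Sch38}.

\begin{lemma}\label{lm:smooth}
Let $\eta>0$ and let $d_0$ be a metric (respectively, a squared Euclidean distance) on $X$.
Then so is the distance defined for $x\ne y$ by
\begin{equation}\label{eq:smooth}
d(x,y)=\eta^2+\frac{d_0(x,y)}{1+\eta^3d_0(x,y)}.
\end{equation}
\end{lemma}

\begin{proof}
The function $f(t)=t/(1+\eta^3t)$ is increasing and subadditive, which settles the metric case.
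The squared Euclidean distances on $X$ form a closed convex cone. It contains the uniform
distance. It also contains $1-e^{-cd_0}$ for all $c>0$, since the Gaussian kernel is positive
semidefinite. Now use $f(t)=\eta^{-3}\int_0^\infty(1-e^{-\eta^3t\tau})e^{-\tau}\,d\tau$.
\end{proof}

\section{The Algorithm}\label{sec:alg}

The whole procedure is summarized in Algorithm~\ref{alg:main}. Let $\eps\in(0,1)$ and put
$\eta=1/\lceil400/\eps\rceil$. If $\opt=0$, the $k$ largest groups of coinciding points contain
an optimal solution. So assume that $\opt>0$, and hence that $s=n'/k>1$.

Lemma~\ref{lm:search} below specifies a threshold $k_0=\poly(1/\eta)$. If $k<k_0$ we proceed as
in~\cite{GH98}. We try all centers $c_1,\dots,c_k\in X$ and all sizes $n_1,\dots,n_k$ with sum
$n'$. For each choice we find a cheapest assignment of $n_i$ points to each $c_i$, charging
$n_id(x,c_i)$ for a point $x$. By Proposition~\ref{pr:basic}, the best outcome is a
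$2$-approximation. From now on $k\ge k_0$.

The largest distance inside an optimal cluster lies between $\opt/n^2$ and $\opt$. Thus, by
trying $O(n^2\log n)$ scaling factors, we may assume that the input distance $d_0$ satisfies
\begin{equation}\label{eq:scale}
\opt\le ks^2\le2\opt.
\end{equation}
We then pass to the distance $d$ of~\eqref{eq:smooth}. In what follows $\cost$ and $\str$ refer
to $d$, whereas $\opt$ still refers to $d_0$. Put
$$
\Delta=\frac2{\eta^3},\qquad S=\left\lceil\frac{4s}{\eta^2}\right\rceil,\qquad
Q=\frac{62}{\eta^7},\qquad H=\frac{15Q}{\eta},\qquad L=\frac{5Q(H+2)^2}{\eta}+2.
$$
Distances between distinct points lie in $[\eta^2,\Delta]$. The quantities $\Delta$, $S/s$, and
$L$ are bounded by $\poly(1/\eta)$.

Write $t_+=\max\{t,0\}$. The local search starts from the empty clustering and decreases the
potential
$$
\Phi(\cA)=\cost(\cA)+\pen(\cA),\qquad
\pen(\cA)=\frac{s^2\bigl(|\cA|-(1+\eta)k\bigr)_+^2+\bigl(n'-m(\cA)\bigr)_+^2}{\eta^2k}.
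$$
The marginal prices of a cluster and of an outlier at $\cA$ are
$$
\lambda=\frac{2s^2\bigl(|\cA|-(1+\eta)k\bigr)_+}{\eta^2k},\qquad
\gamma=\frac{2\bigl(n'-m(\cA)\bigr)_+}{\eta^2k}.
$$
Suppose that $|\cA'|\le|\cA|+h$ and $m(\cA')=m(\cA)+g$. As $(t+h)_+^2\le t_+^2+2t_+h+h^2$, we get
\begin{equation}\label{eq:taylor}
\Phi(\cA')-\Phi(\cA)\le\cost(\cA')-\cost(\cA)+\lambda h-\gamma g+\frac{s^2h^2+g^2}{\eta^2k}.
\end{equation}
Call $\cA$ {\em admissible} if $\Phi(\cA)\le\Phi(\emptyset)=ks^2/\eta^2$ and all its clusters
have at most $S$ points.

\begin{lemma}\label{lm:admissible}
If $\Phi(\cA)\le\Phi(\emptyset)$, then $|\cA|\le3k$ and $S^2\Delta+\gamma S+\lambda\le Qs^2$.
Moreover, halving a cluster with more than $S$ points decreases $\Phi$.
\end{lemma}

\begin{proof}
The bound on $\pen(\cA)$ gives $|\cA|-(1+\eta)k\le k$, so $\lambda\le2s^2/\eta^2$. Also
$\gamma\le2s/\eta^2$ and $S\le5s/\eta^2$. The two inequalities follow. Halving separates at
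least $S^2/4$ pairs, so it saves at least $\eta^2S^2/4\ge4s^2/\eta^2$. The penalty grows by at
most $\lambda+s^2/(\eta^2k)\le3s^2/\eta^2$.
\end{proof}

A {\em move} $\cM$ designates at most $L$ clusters of $\cA$ as {\em sources} and closes some of
them. It opens at most $L$ new clusters. It reassigns at most $LS$ points of $X$, each to a
different cluster or to the outliers, so that the closed clusters become empty. Every new
cluster has a designated non-empty subset, its {\em base}. We require that a reassigned point
either becomes an outlier, or joins a base, or comes from a source. If $\cA^\cM$ is the resulting
clustering and $h$ is the number of new clusters minus the number of closed ones, then
$$
\price(\cM)=\cost(\cA^\cM)-\cost(\cA)+\sum_{\text{bases }B}\bigl(\str(B)-\cost(B)\bigr)
+\lambda h-\gamma\bigl(m(\cA^\cM)-m(\cA)\bigr).
$$
There are exponentially many moves, but we can compete with the best one.

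\begin{lemma}\label{lm:search}
There are $k_0=\poly(1/\eta)$ and a deterministic procedure {\sc Improve} such that, for
$k\ge k_0$ and admissible $\cA$, the procedure returns in time $n^{\poly(1/\eta)}$ a clustering
$\cA'$ with
$$
\Phi(\cA')-\Phi(\cA)\le\min_\cM\price(\cM)+\eta s^2.
$$
\end{lemma}

\begin{proof}
Choose $\zeta\le1$, then an integer $t$, and then $k_0$, so that each of
\begin{equation}\label{eq:errors}
\zeta LS^2\Delta,\qquad\frac{48L^3S^2\Delta}{\zeta^2\sqrt t},\qquad\frac{3L^2S^2}{\eta^2k_0}
\end{equation}
is at most $\eta s^2/4$. We can take $1/\zeta$, $t$, and $k_0$ to be $\poly(1/\eta)$.

Fix a move $\cM$ of least price. A cluster of $\cA$ is {\em busy} if it is a source, or if more
than $\zeta S$ points enter or leave it. Otherwise it is {\em quiet}. There are at most
$3L/\zeta$ busy clusters, so their union $W$ has at most $3LS/\zeta$ points. Index by $j$ the
new clusters and the busy clusters that are not closed. There are at most $4L/\zeta$ indices.
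After the move, cluster $j$ is a disjoint union $B_j\cup I_j$, where $B_j$ is its base (empty
for an old cluster) and $I_j\subset W$.

Give weight $1$ to the points of $B_j$ and weight $\frac12$ to those of $I_j$. The total weight
is some $w_j\le2LS$. Sample $y_1,\dots,y_t$ independently in proportion to weight, and put
$\widetilde G_j(x)=\frac{w_j}t\sum_id(x,y_i)$ (or $0$ if $w_j=0$). This has mean
$d(x,B_j)+\frac12d(x,I_j)$ and standard deviation at most $2LS\Delta/\sqrt t$. So for some sample,
\begin{equation}\label{eq:sample}
\sum_{x\in W}\left|d(x,B_j)+\tfrac12d(x,I_j)-\widetilde G_j(x)\right|
\le\frac{2LS\Delta|W|}{\sqrt t}.
\end{equation}
The procedure guesses the busy clusters, the closed clusters, the number of new clusters, the
sizes $|B_j|$, centers $c_j$ attaining $\str(B_j)$, and the functions $\widetilde G_j$. There
are $n^{O(Lt/\zeta)}$ guesses. It performs the following computation for each of them, and
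returns the outcome of least potential. We analyze the correct guess.

Each point $x$ gets a probability distribution $z_{x,\cdot}$ over labels. The labels are
``outlier'', the quiet clusters, the names $B_j$ of the bases, and, only for $x\in W$, the names
$I_j$. The present label of $x$ describes its position in $\cA$; points of closed clusters have
none. We impose three kinds of linear constraints. The total mass that points put on labels other
than their present one is at most $LS$. Each quiet $a$ has
$\sum_x|z_{x,a}-\ind{x\in a}|\le\zeta S$. Each base has $\sum_xz_{x,B_j}=|B_j|$. Put
$G_j(x)=\sum_yd(x,y)(z_{y,B_j}+\frac12z_{y,I_j})$. By linear programming we minimize
\begin{align*}
F(z)={}&\sum_{a\text{ quiet}}\Bigl[\cost(a)+\sum_x\bigl(z_{x,a}-\ind{x\in a}\bigr)d(x,a)\Bigr]
-\gamma\sum_x(1-z_{x,\text{outlier}})\\
&+\sum_j\Bigl[|B_j|\sum_xz_{x,B_j}d(x,c_j)
+\sum_{x\in W}\Bigl(z_{x,I_j}\widetilde G_j(x)+|G_j(x)-\widetilde G_j(x)|\Bigr)\Bigr].
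\end{align*}

For a feasible $z$, form $\cA'$ by letting the points draw their labels independently. The
expected cost of a quiet cluster $a$ differs from its bracket by
$\frac12\sum_{x,y}v_xv_yd(x,y)$, where $v_x=z_{x,a}-\ind{x\in a}$. The norms $\|v\|_1$ are at
most $\zeta S$ each, and they sum to at most $2LS$. So these differences total at most
$\zeta LS^2\Delta$ in absolute value. The expected cost of cluster $j$ is
$$
\tfrac12\sum_{x,y}z_{x,B_j}z_{y,B_j}d(x,y)+\sum_{x\in W}z_{x,I_j}G_j(x),
$$
which is at most its bracket, by Proposition~\ref{pr:basic}. Hence
$\EE[\cost(\cA')-\gamma m(\cA')]\le F(z)+\eta s^2/4$. The integral vector that describes $\cM$
is feasible. By the same estimate for quiet clusters, and by~\eqref{eq:errors}
and~\eqref{eq:sample}, its value is at most
$$
\cost(\cA^\cM)+\sum_{\text{bases }B}\bigl(\str(B)-\cost(B)\bigr)-\gamma m(\cA^\cM)+\eta s^2/2.
$$
Finally, the number of points that change labels is a sum of independent indicators with mean at
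most $LS$. So in~\eqref{eq:taylor} we have $\EE g^2\le2L^2S^2$ and $|h|\le L$, and the last term
has mean at most $\eta s^2/4$. For the optimal $z$, the right side of~\eqref{eq:taylor} thus has
mean at most $\price(\cM)+\eta s^2$. It is a quadratic polynomial in the label indicators, so the
method of conditional expectations finds an outcome that is no worse.
\end{proof}

As long as {\sc Improve} lowers $\Phi$ by at least $\eta s^2$, we accept its output and halve
large clusters until the clustering is admissible again. When the search stops, we keep the $k$
largest clusters. From each kept cluster $a$ we simultaneously remove all points $x$ with
$d(x,a)\ge|a|/(4\eta^2)$. If more than $n'$ points remain, we drop the excess arbitrarily. Among
the scaling factors that yield at least $(1-\eps)n'$ points, we return the outcome that is
cheapest under the input distance.

\begin{theorem}\label{thm:euclid}
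In the $\ell_2^2$ case, for every $\eps\in(0,1)$, Algorithm~\ref{alg:main} returns at most $k$
clusters that cover between $(1-\eps)n'$ and $n'$ points and cost at most
$(105+\eps)\cdot\opt(X,n',k)$. The algorithm is deterministic, and its running time is
$n^{\poly(1/\eps)}$ times a polynomial in the input length.
\end{theorem}

\begin{theorem}\label{thm:metric}
In the metric case, Theorem~\ref{thm:euclid} holds with the factor $10+\eps$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:euclid} and~\ref{thm:metric}]
The case $k<k_0$ was treated above. Otherwise, apply Corollary~\ref{cor:output} below to a scaling
that satisfies~\eqref{eq:scale}. For every scaling, $\Phi$ starts at $ks^2/\eta^2$ and is
non-negative, so at most $k/\eta^3$ improvements are accepted. Lemma~\ref{lm:search} bounds the
time spent on each.
\end{proof}

\section{Proofs}\label{sec:proofs}

The guarantees rest on the following property of approximate local optima.

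\begin{theorem}\label{thm:local}
Let $\cA$ be admissible, and suppose that every move has price at least $-2\eta s^2$. Let $\cO$
be a clustering of $n'$ points into at most $(1+\eta)k$ clusters of size at most $S$. Then
$$
\beta\cost(\cA)+2\pen(\cA)\le\beta\rho\cost(\cO)+12\eta ks^2.
$$
\end{theorem}

\begin{corollary}\label{cor:output}
If~\eqref{eq:scale} holds, the outcome covers at least $(1-\eps)n'$ points, and its cost under
$d_0$ is at most $(\rho+\eps)\opt$.
\end{corollary}

\begin{proof}
Cut each optimal cluster into as few pieces of size at most $\lceil s/\eta\rceil\le S$ as
possible. This gives a clustering $\cO$ with at most $k+\eta n'/s=(1+\eta)k$ clusters. As
$d\le d_0+\eta^2$, we have $\cost(\cO)\le\opt+\eta ks^2$. By Lemma~\ref{lm:search}, the clustering
$\cA$ at which the search stops satisfies the hypothesis of Theorem~\ref{thm:local}.
Using~\eqref{eq:scale} and $\eta\le1/400$, we obtain
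$$
\cost(\cA)\le(\rho+258\eta)\opt,\qquad\cost(\cA)\le108ks^2,\qquad\pen(\cA)\le27ks^2.
$$
The last bound gives $|\cA|\le(1+7\eta)k$ and $m(\cA)\ge(1-6\eta)n'$. So the $k$ largest clusters
cover at least $(1-13\eta)n'$ points.

If $j_a$ points are removed from a kept cluster $a$, then $j_a^2\le j_a|a|\le8\eta^2\cost(a)$. By
Cauchy--Schwarz, $\sum_aj_a\le\eta\sqrt{8k\cost(\cA)}\le30\eta n'$. Thus at least
$(1-43\eta)n'\ge(1-\eps)n'$ points remain.

Let $x,y\in a$ both remain. Averaging $d(x,y)\le2d(x,z)+2d(z,y)$ over $z\in a$ gives
$d(x,y)<\eta^{-2}$. By~\eqref{eq:smooth}, this implies $1/(1+\eta^3d_0(x,y))>1-\eta$, so
$d_0(x,y)\le d(x,y)/(1-\eta)$. Finally, $(\rho+258\eta)/(1-\eta)\le\rho+400\eta\le\rho+\eps$.
\end{proof}

We turn to the construction behind Theorem~\ref{thm:local}. Up to and including
Proposition~\ref{pr:exchange}, $\cA$ and $\cO$ are {\em arbitrary} clusterings. The letters $a$
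and $o$ denote clusters of $\cA$ and of $\cO$, and $u,v$ denote clusters of either. A set that
occurs in both clusterings counts as two clusters.

Give every singleton cluster the key $0$. Give any other $a$ the key $|a|$, and any other $o$ the
key $K|o|$. Order the clusters by non-decreasing key, with ties broken in any fixed way. A point
$x$ covered by both clusterings is {\em shared}. We denote the earlier of its two clusters by
$\lo(x)$ and the later by $\up(x)$. If $u=\lo(x)$ and $v=\up(x)$, then
\begin{equation}\label{eq:sizes}
|u|\le K|v|\ \text{ if }u\in\cA,\qquad\qquad|u|\le|v|/K\ \text{ if }u\in\cO\text{ and }|u|>1.
\end{equation}
For a cluster $v$ put
$$
D_v=\{x:\up(x)=v\},\qquad U_v=\{x:\lo(x)=v\},\qquad R_v=v\setminus U_v,\qquad
M_v=\frac{|v|}{|D_v|}\cost(D_v),
$$
with $M_v=0$ if $D_v=\emptyset$.

A cluster $v$ with $D_v=\emptyset$ is a {\em root}. Every other $v$ independently draws a uniform
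{\em pivot} $p_v\in D_v$, and its {\em parent} is $\lo(p_v)$. The parent is earlier than $v$ and
belongs to the other clustering. We obtain a forest. Let $r(v)$ be the root of the tree of $v$.
The {\em color} of a shared point is $\chi(x)=r(\lo(x))$, so $r(v)=\chi(p_v)$. The colors in $D_v$
are determined by the pivots of clusters earlier than $v$. For $x,y\in D_v$ let
$\pi(x,y)=\Pr[\chi(x)\ne\chi(y)]$.

Each root $r$ defines an {\em exchange}, which produces a clustering $\cA^r$. In this exchange, the
{\em open} clusters are the $o$ with $r(o)=r$ and the $a$ with $r(a)\ne r$. A point $x$ is placed
by the first applicable rule:
\begin{itemize}
\item If $x$ belongs to an open cluster of $\cO$, it goes there.
\item If $x$ belongs to an open cluster of $\cA$, it stays there.
\item If $x$ is shared and $v=\up(x)$, then $x$ is {\em displaced} and goes to the parent of $v$.
The parent is open because $v$ is not.
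\item Otherwise $x$ is an outlier.
\end{itemize}
A point $x\in D_v$ is displaced in some exchange if and only if $\chi(x)\ne\chi(p_v)$. In that case
it is displaced only in the exchange that closes its cluster of $\cA$. Shared points are always
covered. Any other covered point of $\cO$ is gained once, and any other covered point of $\cA$ is
lost once. Therefore
\begin{equation}\label{eq:cover}
\sum_r\bigl(m(\cA^r)-m(\cA)\bigr)=m(\cO)-m(\cA).
\end{equation}

Within an exchange, the {\em anchor} $\hat x$ of a displaced point $x\in D_v$ is $p_v$. Every
other point is its own anchor. So a point placed in $u$ has its anchor in $u$. For $q\in u$, let
$\load^r(u,q)$ count the points placed in $u$ with anchor $q$. For $r\ne r(a)$ the rules give
\begin{equation}\label{eq:loadA}
\load^r(a,q)=\begin{cases}
1&q\text{ is not shared},\\
\ind{\chi(q)\ne r}&q\in D_a,\\
\ind{\chi(p_o)\ne r}+\ind{p_o=q}\cdot|\{x\in D_o:\chi(x)=r\}|&q\in D_o.
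\end{cases}
\end{equation}
The third expression has mean exactly $1$ over the choice of $p_o$. For $r=r(o)$ we have
\begin{equation}\label{eq:loadO}
\load^r(o,q)=1\ \text{ if }q\in R_o,\qquad
\load^r(o,q)\le1+\ind{p_a=q}\cdot|D_a|\ \text{ if }q\in D_a.
\end{equation}
The last bound has mean $2$. Accordingly, put $\kappa_u=1$ for $u\in\cA$ and $\kappa_u=2$ for
$u\in\cO$.

The loads that a displaced point encounters may be correlated with its being displaced. The next
lemma shows that this does no harm. Let $x,p\in D_v$, $u=\lo(p)$, and $q\in u\setminus D_v$. Let
$E$ be the event that $p_v=p$ and $\chi(x)\ne\chi(p)$. On $E$, the point $x$ is displaced into $u$
in a unique exchange $r$. Define $w(x,p,q)=\EE\bigl[\ind{E}\load^r(u,q)\bigr]$.

\begin{lemma}\label{lm:load}
$w(x,p,q)\le\kappa_u\,\pi(x,p)/|D_v|$.
\end{lemma}

\begin{proof}
We have $\Pr[E]=\pi(x,p)/|D_v|$. If $q\notin U_u$, the load is at most $1$. Otherwise
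$q\in D_{v'}$ for some $v'\ne v$ later than $u$. Fix all pivots except $p_{v'}$. This fixes $r(u)$,
the colors in $D_{v'}$, and whether the path from $\lo(x)$ to its root visits $v'$.

If the path avoids $v'$, then $\chi(x)$ is fixed. So are the event $E$ and the exchange $r$, which
is $\chi(x)$ if $u\in\cA$ and $r(u)$ if $u\in\cO$. By~\eqref{eq:loadA} and~\eqref{eq:loadO}, the
load has conditional mean at most $\kappa_u$. If the path visits $v'$, then on $E$ we have
$r(v')=\chi(x)\ne r(u)$. Hence $p_{v'}\ne q$, and the load is at most $1$.
\end{proof}

Two points placed in the same cluster $u$ form an {\em internal} pair if both lie in $D_v$ for some
$v\ne u$, and an {\em external} pair otherwise. We use the same terms for pairs of original points
of $u$. A pair is external if and only if its anchors are distinct and form an external pair. Define
$$
\Err=\EE\sum_r\ \sum_{\{x,y\}\text{ external in }\cA^r}
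\bigl(d(x,y)-d(\hat x,\hat y)-d(x,\hat x)-d(y,\hat y)\bigr).
$$
In the metric case, $\Err\le0$.

\begin{lemma}\label{lm:account}
Let $\mu=0$ in the metric case and $\mu=\frac1{14}$ in the $\ell_2^2$ case. Then
\begin{align*}
\EE\sum_r\bigl(\cost(\cA^r)-\cost(\cA)\bigr)\le{}&\Err-\sum_a\bigl(\cost(a)-\mu M_a\bigr)\\
&+\sum_o\bigl(\cost(o)+d(R_o,U_o)+3\cost(U_o)+2KM_o\bigr).
\end{align*}
\end{lemma}

\begin{proof}
The quantity $\EE\sum_r\cost(\cA^r)-\Err$ is the expected sum, over all exchanges, of three kinds of
terms:
\begin{enumerate}
\item[(i)] $d(\hat x,\hat y)$ for external pairs, and $d(x,y)$ for internal pairs with no displaced
point;
\item[(ii)] $d(x,y)$ for internal pairs with two displaced points;
\item[(iii)] $d(x,\hat x)+d(y,\hat y)$ for external pairs, and $d(x,y)$ for internal pairs with one
displaced point.
\end{enumerate}

We begin with (i). Let $N$ be the number of roots. An external pair $\{p,q\}\subset a$ is counted
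$\sum_{r\ne r(a)}\load^r(a,p)\load^r(a,q)$ times. If $p$ and $q$ both lie in $U_a$, then
$\up(p)\ne\up(q)$. So we can average over the pivots of these clusters one at a time, the later one
first, conditioning each time on all earlier pivots. By~\eqref{eq:loadA}, this replaces the load of
each point in $U_a$ by $1$. The expected count is therefore
\begin{equation}\label{eq:count}
N-\EE\,\bigl|\{r(a)\}\cup\{\chi(y):y\in\{p,q\}\cap D_a\}\bigr|.
\end{equation}
An internal pair of $a$ is counted at most $N-1$ times, so~\eqref{eq:count} bounds its count as well.
A cluster $o$ is open in one exchange. By~\eqref{eq:loadO} and the independence of the pivots, its
terms of kind (i) total at most
\begin{equation}\label{eq:kindone}
\cost(R_o)+2d(R_o,U_o)+4\cost(U_o)=\cost(o)+d(R_o,U_o)+3\cost(U_o).
\end{equation}

A pair $\{x,y\}\subset D_v$ is counted at most once under (ii). If $v\in\cO$, this requires
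$\chi(x)=\chi(y)$. If $v\in\cA$, it requires $r(v)\notin\{\chi(x),\chi(y)\}$.

For (iii), take an ordered pair $x,p\in D_v$ and let $u=\lo(p)$. External pairs in which $x$ has
anchor $p$ contribute $d(x,p)\sum_{q\in u\setminus D_v}w(x,p,q)$. The pair $\{x,p\}$ itself is
internal with only $x$ displaced at most once, and only if $\chi(x)\ne\chi(p)$ and
$p_v\in u\cap D_v$. By Lemma~\ref{lm:load}, the coefficient of $d(x,p)$ for this ordered pair is at
most
\begin{equation}\label{eq:kindthree}
\frac{\pi(x,p)}{|D_v|}\bigl(|u\cap D_v|+\kappa_u|u\setminus D_v|\bigr).
\end{equation}

Suppose that $v=o$. By~\eqref{eq:sizes}, an unordered pair in $D_o$ gets from (ii) and (iii) a
coefficient of at most $(1-\pi)+2K|o|\pi/|D_o|\le2K|o|/|D_o|$, where $\pi=\pi(x,p)$. These terms
total at most $2KM_o$. With~\eqref{eq:kindone}, this gives the sum over $o$ in the lemma.

Now fix $a$. Add its terms of kind (i) and the terms of kind (ii) for pairs in $D_a$, and subtract
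$N\cost(a)$. By~\eqref{eq:count}, the coefficient of $d(x,y)$ is at most
$$
\begin{cases}
-1&x,y\in a\setminus D_a,\\
-1-\Pr[\chi(x)\ne r(a)]&x\in D_a,\ y\in a\setminus D_a,\\
-\EE|\{\chi(x),\chi(y)\}|=-1-\pi(x,y)&x,y\in D_a.
\end{cases}
$$
If $|D_a|\le1$, then $v=a$ has no terms of kind (iii), and we are done with $a$. Otherwise put
$$
Z=\frac1{|D_a|}\sum_{\{x,p\}\subset D_a}\pi(x,p)\,d(x,p)\le\frac{M_a}{|a|}.
$$
Since $\Pr[\chi(x)\ne r(a)]=\frac1{|D_a|}\sum_{p\in D_a}\pi(x,p)$, every $y\in a\setminus D_a$
satisfies
$$
\sum_{x\in D_a}\Pr[\chi(x)\ne r(a)]\,d(x,y)
=\frac1{|D_a|}\sum_{\{x,p\}\subset D_a}\pi(x,p)\bigl(d(x,y)+d(p,y)\bigr)\ge\beta Z.
$$
Here we used $d(x,y)+d(p,y)\ge\beta d(x,p)$, which holds in both cases. So the terms collected for
$a$ total at most $-\cost(a)-\bigl(|D_a|+\beta|a\setminus D_a|\bigr)Z$. By~\eqref{eq:sizes}
and~\eqref{eq:kindthree}, the terms of kind (iii) with $v=a$ add at most $\max\{2,4|a|/K\}\cdot Z$.
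As $|D_a|+\beta|a\setminus D_a|\ge\max\{2,\beta|a|\}$ and $4/K-\beta=\mu$, the total for $a$ is at
most $-\cost(a)+\mu|a|Z\le-\cost(a)+\mu M_a$.
\end{proof}

\begin{lemma}\label{lm:err}
In the $\ell_2^2$ case,
$$
\Err\le\sum_a\Bigl(\frac12\cost(a)-\frac1{12}M_a\Bigr)+\sum_o\Bigl(13\cost(o)+\frac{47}2M_o\Bigr).
$$
\end{lemma}

\begin{proof}
View the points as vectors with $d(x,y)=\|x-y\|^2$, and let $e_x=x-\hat x$. The summand in $\Err$
equals
\begin{equation}\label{eq:expand}
2\langle e_x,\hat x-\hat y\rangle+2\langle e_y,\hat y-\hat x\rangle-2\langle e_x,e_y\rangle.
\end{equation}
The first two terms contribute $\sum2w(x,p,q)\langle x-p,p-q\rangle$, summed over all triples for
which $w$ is defined. Fix $p\in D_v$ and let $u=\lo(p)$. There are no such triples unless $|u|>1$. We
have $0\le w\le\kappa_u/|D_v|$, and $\langle e,e'\rangle+\|e\|\|e'\|$ is at least
$\max\{0,2\langle e,e'\rangle\}$. So for any $\tau>0$, the sum over $x$ and $q$ is at most
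$$
\frac{\kappa_u}{|D_v|}\sum_{x\in D_v}\sum_{q\in u}
\bigl(\langle x-p,p-q\rangle+\|x-p\|\|p-q\|\bigr)
\le\kappa_u|u|\Bigl(\tau\,\phi(p,D_v)+\frac{\phi(p,u)}\tau\Bigr),
$$
where $\phi(p,Y)=\|p-\cm(Y)\|^2+\frac12\var(Y)$. To see the inequality, note that the inner products
average to $\langle\cm(D_v)-p,\,p-\cm(u)\rangle$. Apply $bc\le\frac\tau2b^2+\frac1{2\tau}c^2$ to this
average and to each product of norms, and use~\eqref{eq:var}. Also by~\eqref{eq:var}, and because
$U_u\subset u\setminus D_u$,
$$
\sum_{p\in D_v}\phi(p,D_v)=\frac{3M_v}{2|v|},\qquad
|u|\sum_{p\in U_u}\phi(p,u)\le\frac32\cost(u)-M_u.
$$
Take $\tau=3$ when $u\in\cA$ and $\tau=\frac14$ when $u\in\cO$. Using~\eqref{eq:sizes} with $K=7$,
the first two terms of~\eqref{eq:expand} contribute at most
\begin{equation}\label{eq:linear}
\sum_a\Bigl(\frac12\cost(a)-\frac13M_a+\frac3{28}M_a\Bigr)
+\sum_o\Bigl(12\cost(o)-8M_o+\frac{63}2M_o\Bigr).
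\end{equation}

Next consider the third term of~\eqref{eq:expand} in an open cluster $a$ of one exchange. Let
$\sigma_o$ be the sum of $e_x$ over the points of $D_o$ placed in $a$. The sum over external pairs
is $\sum_o\|\sigma_o\|^2-\|\sum_o\sigma_o\|^2\le\sum_o\|\sigma_o\|^2$. The points of $D_o$ that are
displaced in exchange $r$, if any, are those of color $r$, and they all go to one cluster. Let $n_r$
be the number of points of color $r$ in $D_o$. By Cauchy--Schwarz,
$\|\sigma_o\|^2\le n_r\sum_{x\in D_o:\chi(x)=r}d(x,p_o)$. Summing over $r\ne\chi(p_o)$ and averaging
over $p_o$ gives
$$
\sum_{\{x,p\}\subset D_o:\ \chi(x)\ne\chi(p)}\frac{n_{\chi(x)}+n_{\chi(p)}}{|D_o|}\,d(x,p)
\le\cost(o).
$$

Finally consider the third term in a cluster $o$. If $|o|=1$ there are no external pairs. Otherwise,
index by $i$ the pairs $(x,p)$ with $p\in U_o$ and $x\in D_{\up(p)}$, and put $e_i=x-p$ and
$\nu_i=1/|D_{\up(p)}|$. Then $\sum_i\nu_i\le|o|$. Two indices $i,i'$ can describe an external pair of
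displaced points and their anchors only if two distinct clusters choose prescribed pivots. This has
probability $\nu_i\nu_{i'}$. So the contribution is at most
$$
\frac12\sum_{i,i'}\nu_i\nu_{i'}\bigl(\|e_i\|\|e_{i'}\|-\langle e_i,e_{i'}\rangle\bigr)
\le\frac12\Bigl(\sum_i\nu_i\|e_i\|\Bigr)^2\le\frac{|o|}2\sum_i\nu_i\|e_i\|^2.
$$
By~\eqref{eq:sizes}, the sum of these bounds over $o$ is at most
$\sum_a\frac{|a|}{14|D_a|}\cdot2\cost(D_a)=\frac17\sum_aM_a$. Adding $\sum_o\cost(o)$ and
$\frac17\sum_aM_a$ to~\eqref{eq:linear} proves the lemma.
\end{proof}

\begin{proposition}\label{pr:exchange}
For any two clusterings $\cA$ and $\cO$,
$$
\EE\sum_r\bigl(\cost(\cA^r)-\cost(\cA)\bigr)+\sum_o\bigl(\str(o)-\cost(o)\bigr)
\le\beta\bigl(\rho\cost(\cO)-\cost(\cA)\bigr).
$$
\end{proposition}

\begin{proof}
For $\theta\ge5$, Lemma~\ref{lm:star} gives
$$
\str(o)+\theta M_o+d(R_o,U_o)+3\cost(U_o)\le(\theta+2)\cost(o).
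$$
In the metric case, combine this with Lemma~\ref{lm:account}, using $\Err\le0$ and $\theta=2K=8$. The
bound is $10\cost(\cO)-\cost(\cA)$. In the $\ell_2^2$ case, use Lemma~\ref{lm:err} as well, with
$\theta=14+\frac{47}2=\frac{75}2$. The coefficient of $M_a$ is $\frac1{14}-\frac1{12}<0$, so the bound
is $(\frac{75}2+2+13)\cost(\cO)-\frac12\cost(\cA)=\frac12\bigl(105\cost(\cO)-\cost(\cA)\bigr)$.
\end{proof}

An exchange may be too large to be a move, so we cut the trees. To {\em shatter} a cluster is to
replace it by its singletons, which we call {\em fragments} and put first in the order. Clusters that
are not shattered are {\em intact}. Let $t(r)$ be the number of intact clusters in the tree of $r$.

A singleton has at most one child. If it has a parent, then the parent is a singleton on the same
point, and the two form an entire tree. Thus every tree contains at most two fragments, and a singleton
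in a tree with a non-singleton must be the root.

\begin{lemma}\label{lm:shatter}
Suppose that $|\cA|+|\cO|\le5k$. One can shatter at most $5k/H$ clusters so that the forest of the
resulting pair of clusterings satisfies $\EE\sum_rt(r)^2\le5k(H+2)^2$.
\end{lemma}

\begin{proof}
Scan the non-singleton clusters from last to first. Shatter $v$ if its expected number of proper
descendants, in the forest of the present pair of clusterings, exceeds $H$. This does not change $D_u$
for any $u$ later than $v$. It changes the parent of such a $u$ only if that parent was $v$. Hence the
descendants of a scanned cluster are unaffected by the subsequent steps.

In the final forest, the former proper descendants of a shattered cluster $v$ are intact
non-singletons whose root is a fragment of $v$. These sets are disjoint for different $v$, and each has
expected size more than $H$. So at most $5k/H$ clusters are shattered.

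Counting itself, an intact non-singleton has at most $H+1$ descendants in expectation. A singleton
therefore has at most $H+2$. Write $u\to v$ if $u$ is a descendant of $v$ or equals $v$. If intact
clusters $u,u'$ are in one tree, then their paths to the root first meet at some $v$. This $v$ is
intact, since a fragment has at most one child. Before meeting, the two paths use the pivots of
disjoint sets of clusters. So they first meet at $v$ with probability at most
$\Pr[u\to v]\Pr[u'\to v]$. Summing over $u$, $u'$, and $v$ gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
By Lemma~\ref{lm:admissible}, $|\cA|+|\cO|\le5k$. Let $\cA_1$ and $\cO_1$ be the clusterings obtained
from Lemma~\ref{lm:shatter}, and consider their forest. There are at most $5kS/H$ fragments. Let
$f(r)\le2$ be the number of fragments in the tree of $r$.

We convert each exchange $\cA_1^r$ into a modification $\cM_r$ of $\cA$. Its sources are the clusters
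of $\cA$ that lie in the tree or have a fragment in it. It closes the intact sources. It opens each
intact $o$ in the tree, with base $o$. Points are placed as in $\cA_1^r$, with two exceptions. A point
left in its own fragment of $\cA_1$ stays in its cluster of $\cA$. Any other point placed in a fragment
becomes an outlier.

Only points of clusters in the tree are reassigned, and there are at most $St(r)+f(r)$ of them. A
reassigned point that neither joins a base nor becomes an outlier is displaced, so it comes from a
source. Hence $\cM_r$ is a move whenever $t(r)\le L-2$. We define $\price(\cM_r)$ by the same formula
for all $r$, and bound the expected sum of the prices from both sides.

For the upper bound, shattered clusters of $\cA$ only lose points, and fragments initially cost nothing.
So $\cM_r$ increases the cost by at most $\cost(\cA_1^r)-\cost(\cA_1)$. Moreover,
$$
\cost(\cO_1)\le\cost(\cO),\qquad\cost(\cA_1)\ge\cost(\cA)-\frac{5k}HS^2\Delta.
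$$
Summed over $r$, the number of new clusters minus the number of closed ones is at most
$|\cO|-|\cA|+5k/H$. The second exception causes at most two extra outliers per fragment, in expectation
and over all $r$. Indeed, the fragment's own point is lost in this way at most once. If that point lies
in $D_v$, then the fragment is the parent of $v$ with probability at most $1/|D_v|$, and in that event
it receives at most $|D_v|$ displaced points in total. By Proposition~\ref{pr:exchange},
Equation~\eqref{eq:cover}, and Lemma~\ref{lm:admissible},
\begin{align*}
\EE\sum_r\price(\cM_r)\le{}&\beta\bigl(\rho\cost(\cO)-\cost(\cA)\bigr)\\
&-\lambda\bigl(|\cA|-|\cO|\bigr)-\gamma\bigl(n'-m(\cA)\bigr)+\frac{10Q}Hks^2.
\end{align*}

For the lower bound, at most $5k$ trees have $1\le t(r)\le L-2$. Each of them has price at least
$-2\eta s^2$, by assumption. In any other tree, each reassigned point lowers the price by at most
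$S\Delta+\gamma$, and each closed cluster lowers it by $\lambda$. By Lemma~\ref{lm:admissible}, such a
tree has $\price(\cM_r)\ge-Qs^2\bigl(t(r)+f(r)/S\bigr)$. It also has $t(r)\le t(r)^2/(L-2)$. By
Lemma~\ref{lm:shatter},
$$
\EE\sum_r\price(\cM_r)\ge-10\eta ks^2-\frac{5Q(H+2)^2}{L-2}ks^2-\frac{5Q}Hks^2.
$$

Comparing the two bounds and substituting the values of $H$ and $L$ gives
$$
\beta\cost(\cA)+\lambda\bigl(|\cA|-|\cO|\bigr)+\gamma\bigl(n'-m(\cA)\bigr)
\le\beta\rho\cost(\cO)+12\eta ks^2.
$$
Since $|\cO|\le(1+\eta)k$, the terms with $\lambda$ and $\gamma$ sum to at least $2\pen(\cA)$.
\end{proof}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Procedure{LocalMinSum}{$X,k,n',\eps$}
\State if $\opt=0$ or $k<k_0$, solve directly as in Section~\ref{sec:alg} and stop
\For{each candidate scaling $d_0$ of the input distance}
\State define $d$ by~\eqref{eq:smooth}; $\cA\gets\emptyset$; $\cA'\gets$ {\sc Improve}$(\cA)$
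\While{$\Phi(\cA')\le\Phi(\cA)-\eta s^2$}
\State $\cA\gets\cA'$; halve clusters of more than $S$ points until none is left
\State $\cA'\gets$ {\sc Improve}$(\cA)$
\EndWhile
\State keep only the $k$ largest clusters of $\cA$
\State replace each $a\in\cA$ by $\{x\in a:\ d(x,a)<|a|/(4\eta^2)\}$
\State drop points in excess of $n'$; record $\cA$ if $m(\cA)\ge(1-\eps)n'$
\EndFor
\State \Return the recorded clustering that is cheapest under the input distance
\EndProcedure
\end{algorithmic}
\caption{Local search for min-sum clustering}\label{alg:main}
\end{algorithm}

\end{document}
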